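# Edge Unlearning Capacity for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privacy regulations allow users to withdraw their relations from a trained Graph Neural Network (GNN). Certified edge unlearning guarantees that the withdrawn edges are forgotten, but it does not say how many can be withdrawn before the model loses its accuracy. We determine this *unlearning capacity* for semi-supervised node classification in the sparse two-class stochastic block model. We obtain the whole trade-off between accuracy and deletions for exact unlearning, up to constant factors in accuracy and logarithmic factors in the number of deletions.

The bottleneck is the set of edges at the labeled nodes. Let $M$ be their excess of same-class over cross-class edges, and let $s$ be the signal they give to a test node. After $k\le M$ worst-case deletions, the best explained variance first stays at its original order and then follows the law $sM^2/k^2$. A message-passing network whose depth is independent of the graph size attains this trade-off, and no learner does better.

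We also determine when an approximate certificate helps. At or below the Kesten–Stigum threshold, $(\epsilon,\delta)$-certified unlearning obeys the same law. Above it, every $\epsilon>0$ removes the bottleneck, and the capacity stays linear in the graph size however small the label rate is.

**CCS CONCEPTS:** • Security and privacy → Privacy protections; • Theory of computation → Machine learning theory.

**KEYWORDS:** Graph unlearning, deletion capacity, Graph Neural Networks, stochastic block model

## 1 INTRODUCTION

Data protection laws give individuals a right to have their records erased, and machine unlearning extends this right to the models trained on those records. When the records are social relations, erasure also takes something away from everyone else. A GNN predicts the class of a user by passing information along edges, so every deleted edge removes a route to the labeled users.

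Consider a platform that knows the classes of a small fraction of its users and infers the rest from its friendship graph. The platform does not choose which friendships are withdrawn, and the users who do choose may know their own and their friends' classes. How many requests can the platform promise to honor while its predictions remain useful?

Wu et al. [23] introduced the certified edge unlearning method CEU and left this question of *unlearning capacity* open. Existing certificates bound the distance between an unlearned model and a retrained one, so they do not reveal whether either is accurate. Capacity bounds for independent samples [12, 20, 22] do not apply, because one edge can carry a label to many nodes. Robust community detection [5, 11, 17] treats graphs without labels and scores a partition only up to exchanging the classes. It also requires a graph that can be clustered without any labels.

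**Our contributions.** We answer the question in the sparse two-class block model.

► **A capacity law.** We characterize the best accuracy of exact unlearning as a function of the number of deleted edges (Theorem 5). The characterization is uniform in the degree, the homophily and the label rate. It covers graphs below, at and above the Kesten–Stigum threshold. The upper bound holds for all algorithms, whatever their architecture, time or memory.

► **A GNN that attains the law.** We design Robust Label Propagation (RLP), a message-passing network that unlearns exactly and tolerates all requests of the permitted size at once (Theorem 4).

► **The value of an approximate certificate.** At or below the threshold, an $(\epsilon,\delta)$ certificate leaves the law unchanged (Theorem 6). Above it, the ratio of certified to exact capacity is unbounded as the label rate decreases (Theorem 7).

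## 2 RELATED WORK

**Exact and certified graph unlearning.** Exact methods retrain the affected shards [3] or update a closed-form solution [10]. Certified methods build on the removal mechanism of Guo et al. [9]. They were developed for linear GNNs by Chien et al. [4], for edge batches by Wu et al. [23], and for approximate propagation by Yi and Wei [24]. These works study the cost and the error of a particular update. We study the accuracy that any update can retain.

**Deletion capacity.** Sekhari et al. [22] defined deletion capacity for independent samples, and we adapt their worst-case definition. Huang and Canonne [12] gave tight bounds for unlearning without side information. Regehr et al. [20] gave near-optimal rates for smooth strongly convex losses.

**Block models.** Without labels, two classes can be recovered better than chance exactly above the Kesten–Stigum threshold [1, 16, 18]. Recovery there tolerates a constant fraction of corrupted edges [5, 11, 17]. Partial labels without corruptions are studied in [13]. To our knowledge, no earlier work determines how accuracy depends jointly on the label rate and the number of adversarial deletions.

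**Techniques we borrow.** Our propagation operator is the Bethe Hessian [21], which also appears in linearized belief propagation [8]. Unrolling an $\ell_1$ objective into a GNN is an idea of [14]. Non-backtracking test vectors for this operator are used in [17], and the eigenvalue count in Appendix A.6 follows [7, 17]. The posterior estimates use the tree comparison of [18], the tree recursion studied in [6], and channel replacement in the style of [19]. Lemma 11 is the usual realization of a path of distributions by a jump process, as in discrete flow models [2]. Theorem 7 uses randomized response [15].

## 3 PROBLEM FORMULATION

**Problem setup.** There is a set $V$ of $n$ test nodes and a set $S$ of $\lfloor\alpha n\rfloor$ labeled nodes. The classes $\sigma_v\in\{\pm1\}$ are independent and uniform. Given the classes, each pair $vw$ is an edge independently with probability
$$\frac dn\,(1+\theta\sigma_v\sigma_w),$$
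where $\theta$ measures homophily. The training data $\mathcal D$ consist of the graph and the labels $\sigma_S$. There are no other informative features.

We write $G_V$ for the graph on the test nodes and $\sigma$ for the vector of their classes. Edges between $S$ and $V$ are called *label edges*. Put
$$\lambda=d\theta^2,\qquad s=\alpha\lambda,\qquad M=\alpha nd\theta .$$
The Kesten–Stigum threshold is $\lambda=1$. The number $s$ is the signal-to-noise ratio of the labeled neighbors of a test node. Up to $o(n)$, $M$ is the number of same-class label edges minus the number of cross-class ones.

A model outputs predictions $f\in[-1,1]^V$. We measure its accuracy by the explained variance
$$\mathrm{sc}(f)=1-\frac{\|f-\sigma\|^2}{n}=\frac{2\langle f,\sigma\rangle-\|f\|^2}{n}.$$
The zero prediction has score $0$. A hard classifier with accuracy $(1+a)/2$ has score $a^2$ after scaling by $a$. Our upper bounds therefore also limit classification accuracy.

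**Certified guarantee.** We use the certificate of [9, 23], stated for predictions. A certificate on the parameters implies one on the predictions computed from the retained graph.

**Definition 1 (Certified Edge Unlearning).** *A learner $\mathcal A_{\rm L}$ and an unlearner $\mathcal A_{\rm UL}$ form an $(\epsilon,\delta)$-certified scheme if the following holds for all data $\mathcal D$ and all sets $E_{\rm UL}$ of its edges. The laws $P$ of $\mathcal A_{\rm UL}(\mathcal D,E_{\rm UL},\mathcal A_{\rm L}(\mathcal D))$ and $P'$ of $\mathcal A_{\rm L}(\mathcal D\setminus E_{\rm UL})$ satisfy $P\le e^\epsilon P'+\delta$ and $P'\le e^\epsilon P+\delta$ on every event. The scheme is exact if $\epsilon=\delta=0$.*

**Definition 2 (Unlearning Capacity).** *The best score after $k$ deletions is*
$$\Gamma_{\epsilon,\delta}(k)=\sup\ \mathbb E_{\sigma,\mathcal D}\ \min_{|E_{\rm UL}|\le k}\ \mathbb E\ \mathrm{sc}\big(\mathcal A_{\rm UL}(\mathcal D,E_{\rm UL},\mathcal A_{\rm L}(\mathcal D))\big).$$
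*The supremum is over $(\epsilon,\delta)$-certified schemes, and the inner expectation is over their coins. The capacity at score $a$ is the largest $k$ with $\Gamma_{\epsilon,\delta}(k)\ge a$.*

We make the following assumption throughout.

**Assumption 3.** *The parameters are known and fixed as $n\to\infty$, with $d\ge2$, $0<\theta<1$ and $0<s\le1$.*

We write $\Lambda=\log(2d/s)$ and $q_0=(1-1/\lambda)_+$. Note that $\Lambda$ does not depend on $n$. The letters $c$ and $C$ denote positive absolute constants, and "whp" means with probability $1-o(1)$.

## 4 METHODOLOGY

**Overview of RLP.** Linear label propagation solves a sparse linear system. Deleting an edge changes at most two of its equations. RLP therefore sets up this system in Step 1 and fits it in the $\ell_1$ norm in Step 2. A parameter $\omega\in[\sqrt s,1]$ controls how far the labels travel.

### 4.1 Step 1: Setting up the Propagation

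Define
$$t=\frac{\theta(1-\omega)}{\max(1,\lambda)},\qquad g=1-td\theta,\qquad N=\frac1{1-t^2d}.$$
Then $g=1-\min(\lambda,1)(1-\omega)$ and $1/N=1-\min(\lambda,1/\lambda)(1-\omega)^2$. Hence
$$t\le\theta,\quad t^2<\tfrac12,\quad \sqrt s\le\omega\le g\le\frac1N,\quad g\le(1-\lambda)_++\omega,\quad q_0\le\frac1N. \tag{1}$$

Let $A$ and $D$ be the adjacency and degree matrices of $G_V$. Set
$$H=I+\frac{t^2D-tA}{1-t^2},\qquad y_v=\theta\sum_{a\in S,\ a\sim v}\sigma_a .$$
On a finite tree, the solution of $Hf=y$ is $f_v=\sum_wt^{\mathrm{dist}(v,w)}y_w$. One may think of $N$ as the number of hops that contribute to this sum.

### 4.2 Step 2: Fitting by Message Passing

For a sufficiently large absolute constant $C_1$, let
$$B=C_1\Lambda,\qquad \eta=\frac{s}{100B\sqrt N},\qquad \rho=\frac{\eta}{Ns},\qquad J=\lceil(5dB/\eta)^2\rceil .$$
RLP approximately minimizes
$$\Phi(f)=\|Hf-y\|_1+\frac\rho2\|f\|^2\quad\text{over }[-B,B]^V .$$
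It starts from $f^0=0$ and iterates
$$f^{j+1}_v=\mathrm{clip}_B\left(f^j_v-\frac{B}{(2+3D_{vv})\sqrt J}\,\big[H\,\mathrm{sign}(Hf^j-y)+\rho f^j\big]_v\right). \tag{2}$$
With $\bar f=J^{-1}\sum_{j<J}f^j$, the output is $\mathrm{clip}_1\big(\bar f/(20Ng)\big)$.

Each iteration uses two rounds of sum aggregation. Thus RLP is a GNN of depth at most $2J+1=\mathrm{poly}(d/s)$. To unlearn, it recomputes the activations within that distance of the deleted edges. The result equals its output on the retained graph, so the scheme is exact.

**Theorem 4 (Accuracy of RLP).** *Whp, after every request of at most $cM/(\Lambda^2\sqrt N)$ edges, RLP has score at least $s/(40Ng^2)$.*

Appendix A.2 contains the proof.

## 5 CERTIFIED UNLEARNING CAPACITY

Theorem 4 trades range against capacity: propagating over $N$ hops divides the permitted number of deletions by $\sqrt N$. Our main result shows that every algorithm faces the resulting trade-off. For $0\le\kappa\le1$, define
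$$F(\kappa)=\frac{s}{|1-\lambda|+\sqrt s+\kappa^2},\qquad \Psi(\kappa)=F(\kappa)+q_0\,\mathbf 1\{\kappa^2\le q_0\}.$$
Set $\Psi(\kappa)=0$ for $\kappa>1$.

**Theorem 5 (Capacity Law).** *For every fixed $\kappa\ge0$,*
$$\tfrac1{80}\,\Psi(C\Lambda^2\kappa)-o(1)\ \le\ \Gamma_{0,0}(\kappa M)\ \le\ C\,\Psi\Big(\frac{\kappa}{C\Lambda}\Big)+o(1).$$
*RLP attains the lower bound whenever it is positive. For $\kappa>1$, we have $\Gamma_{0,0}(\kappa M)=o(1)$.*

Table 1 spells out the law.

**Table 1: Exact unlearning, up to constants in the score and powers of $\Lambda$ in $k$.**

| Regime | Score at $k=0$ | Deletions that keep a constant fraction of it | Score beyond that point, for $k\le M$ |
|---|---|---|---|
| $\lambda\le1-\sqrt s$ | $s/(1-\lambda)$ | $M\sqrt{1-\lambda}$ | $sM^2/k^2$ |
| $1-\sqrt s\le\lambda\le1+\sqrt s$ | $\sqrt s$ | $Ms^{1/4}$ | $sM^2/k^2$ |
| $1+\sqrt s\le\lambda\le2$ | $\lambda-1$ | $M\sqrt{\lambda-1}$ | $sM^2/k^2$ |

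The obvious attack removes the whole excess $M$. At the threshold, roughly an $s^{1/4}$ fraction of that many deletions already destroys most of the accuracy. Above the threshold the loss is abrupt: within a polylogarithmic range of $k$, the score falls from order $\lambda-1$ to order $s/(\lambda-1)$.

The request behind the upper bound starts from a weak noisy copy of the classes and the prediction that this copy would support. It deletes just enough label edges to make the remaining ones uninformative about that prediction. Its cost scales with the size of the prediction, which is small when the copy is weak.

An approximate certificate lets the unlearner keep a little information about the deleted edges. The next two theorems show that the threshold decides whether this matters.

**Theorem 6 (No Gain up to the Threshold).** *If $\lambda\le1$, then for all fixed $\epsilon,\delta,\kappa\ge0$,*
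$$\Gamma_{\epsilon,\delta}(\kappa M)\le Ce^\epsilon\,\Psi\Big(\frac\kappa{C\Lambda}\Big)+\delta+o(1).$$
*For $\kappa>1$, we have $\Gamma_{\epsilon,\delta}(\kappa M)\le\delta+o(1)$.*

**Theorem 7 (Unbounded Gain above the Threshold).** *If $\lambda>1$, there are $c_1,c_2>0$, depending only on $d$ and $\theta$, such that for all $\alpha,\epsilon>0$,*
$$\Gamma_{\epsilon,0}(c_1n)\ge c_2\tanh^2(\epsilon/2)-o(1).$$

By Theorem 5, the exact capacity at any positive score is at most $(1+o(1))\alpha nd\theta$. The certified capacity in Theorem 7 does not shrink with $\alpha$. Above the threshold, the retained graph still reveals the partition, as is known from [5, 17]. What the deletions erase is the single bit that names its two sides, and a certificate permits a noisy copy of that bit to survive.

Theorems 5 and 6 are proved in Appendices A.3–A.5, and Theorem 7 in Appendix A.6.

## 6 CONCLUSION

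We determined the edge unlearning capacity of semi-supervised node classification in the two-class block model and gave a GNN that attains it. We also showed that an approximate certificate escapes the label bottleneck exactly when the graph is above the Kesten–Stigum threshold.

Several questions remain. Our two bounds on the number of deletions differ by a factor $O(\Lambda^3)$. The scheme in Theorem 7 uses exhaustive optimization, and its constants are not sharp. RLP runs in time linear in the graph size, but we do not claim a speedup over rerunning it on large batches. Finally, informative node features break the sign symmetry used in our upper bound, and the law in their presence is open.

## APPENDIX

## A COMPLETE PROOFS OF THEOREMS AND LEMMAS

### A.1 Two Lemmas on the Limiting Tree

Let $\mathcal T$ be the Galton–Watson tree with $\mathrm{Poi}(d)$ offspring and root $o$. The root has a uniform class. Each child has its parent's class times an independent sign $\xi$ of mean $\theta$. At each node, $\sigma_vy_v$ is $\theta$ times an independent sum of $\mathrm{Poi}(\alpha d)$ such signs. This variable has mean $s$ and variance $s$.

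We use the standard local convergence of the block model ([18]; [1, Section 9]). A ball of fixed radius in $G_V$, with its classes and values $y$, converges in law to the ball in $\mathcal T$. The average over $V$ of a polynomially bounded function of the ball converges in probability to its expectation on $\mathcal T$.

**Lemma 8.** *There is $c_0\in(0,1)$ with the following property. Let $X=Y+\sum_{i\le P}\zeta_i$, where $Y$, $P\sim\mathrm{Poi}(d)$ and the i.i.d. variables $\zeta_i$ are independent. Suppose $|\zeta_1|\le\vartheta|X'|$ for a random variable $X'$, with $\vartheta\le0.8$ and $d\vartheta^2\le2$. Suppose also that*
$$(\mathbb EX)^2\le v,\qquad \mathbb EX'^2\le v,\qquad \log\mathbb Ee^{a(Y-\mathbb EY)}\le va^2\ \text{ for }|a|\le v^{-1/2}.$$
*Then, for $|a|\le c_0/\sqrt v$, the bound $\mathbb E\cosh(aX')\le2$ implies $\mathbb E\cosh(aX)\le3/2$.*

*Proof.* There is an absolute constant $C$ such that, for all $x\ge0$,
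$$e^{\vartheta x}-1-\vartheta x\le\vartheta^2\big(Cx^2+(\cosh x-1)/10\big).$$
Indeed, the left side divided by $\vartheta^2$ increases with $\vartheta$. At $\vartheta=0.8$ it is $O(x^2)$ near zero and $o(\cosh x)$ at infinity. The compound Poisson formula now gives
$$\log\mathbb Ee^{\pm aX}\le c_0+c_0^2+2(Cc_0^2+0.1).$$
This is at most $0.4$ when $c_0$ is small, and $e^{0.4}<3/2$. □

The next lemma constructs approximate solutions of $Hx=\phi$. They depend on $\sigma$ and are used only in the analysis.

**Lemma 9.** *Let $0\le t<d^{-1/2}$ with $g=1-td\theta\ne0$, and let $N=1/(1-t^2d)$. Let $(\phi,a,v)$ be $(y,s,s)$ or $(\sigma,1,0)$. Define*
$$x^\ell_u=\sum_{\mathrm{dist}(u,w)<\ell}t^{\mathrm{dist}(u,w)}\phi_w+\frac ag\,t^\ell\sum_{\mathrm{dist}(u,w)=\ell}\sigma_w .$$
*On $\mathcal T$,*
$$\mathbb E\sigma_ox_o^\ell=\frac ag,\qquad \mathbb E(x^\ell_o)^2\le N\Big(v+\frac{a^2}{g^2}\Big),\qquad \lim_{\ell\to\infty}\mathbb E(Hx^\ell-\phi)_o^2=0.$$

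*Proof.* The variables $X_\ell=\sigma_ox_o^\ell$ satisfy $X_0=a/g$ and
$$X_{\ell+1}=\sigma_o\phi_o+t\sum_{i}\xi_iX_{\ell,i}, \tag{3}$$
where $i$ ranges over the children and the $X_{\ell,i}$ are independent copies of $X_\ell$. Hence $\mathbb EX_\ell=a/g$ for all $\ell$, and
$$\mathbb EX_{\ell+1}^2=a^2/g^2+v+t^2d\,\mathbb EX_\ell^2 .$$
This proves the first two claims. The increments $X_{\ell+1}-X_\ell$ are centered, so their second moments shrink by the factor $t^2d<1$ at each step.

Let $b_i^\ell$ be the value of $x^\ell$ at child $i$, computed within its own subtree. Then
$$x_o^\ell=\phi_o+t\sum_ib_i^{\ell-1},\qquad x_i^\ell=b_i^\ell+t(x_o^{\ell-1}-tb_i^{\ell-2}).$$
Substituting these into the definition of $H$ gives
$$(Hx^\ell-\phi)_o=-\frac t{1-t^2}\sum_i\Big[(b_i^\ell-b_i^{\ell-1})+t^2(b_i^{\ell-1}-b_i^{\ell-2})-t(x_o^\ell-x_o^{\ell-1})\Big].$$
Moreover, $x_o^\ell-x_o^{\ell-1}=t\sum_i(b_i^{\ell-1}-b_i^{\ell-2})$. The subtree increments tend to zero in $L^2$ and are independent of the root degree, which has all moments. The last claim follows. □

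### A.2 Proof of Theorem 4

**Test vectors.** Let $x$ and $z$ be the vectors of Lemma 9 for $\phi=y$ and $\phi=\sigma$, respectively. By (1),
$$\mathbb Ex_o^2\le2Ns\le2,\qquad \mathbb Ez_o^2\le N/g^2\le s^{-3/2}.$$
Also $\log\mathbb Ee^{a(\sigma_oy_o-s)}\le sa^2$ for $|a|\le1$. Apply Lemma 8 inductively to (3), with $\vartheta=t$. For all $\ell$, this gives
$$\mathbb E\cosh(c_0x_o/\sqrt2)\le2,\qquad \mathbb E\cosh(c_0gz_o/\sqrt N)\le2 .$$

Set $T=B\sqrt N/g$, $\bar x=\mathrm{clip}_B(x)$ and $\bar z=\mathrm{clip}_T(z)$. Both clipping errors have $L^2$ norm at most $Cs^{-1}e^{-cB}$. Column $v$ of $H$ has $\ell_1$ norm at most $1+3D_{vv}$. By Cauchy–Schwarz, clipping therefore changes $Hx$ and $Hz$ by at most $Cds^{-1}e^{-cB}n$ in $\ell_1$, whp. This is below $\eta n/2$ when $C_1$ is large. Fixing a large $\ell$, we obtain whp
$$\|H\bar x-y\|_1\le\eta n,\qquad \|H\bar z-\sigma\|_1\le\eta n,$$
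$$\|\bar x\|^2\le(2Ns+o(1))n,\qquad \langle y,\bar z\rangle\ge0.9\,\frac sg\,n. \tag{4}$$
We also have $\sum_v(2+3D_{vv})\le5dn$ whp. The rest of the proof is deterministic.

**Effect of a request.** Primes denote quantities on the retained graph. Suppose $\|f\|_\infty\le B$. Deleting an edge of $G_V$ changes $Hf$ by at most $2tB/(1-t)\le7\theta B$ in $\ell_1$. Deleting a label edge changes $y$ by $\theta$. Since $\theta M=sn$, every request of at most $M/(700B^2\sqrt N)$ edges satisfies
$$\|(H'f-y')-(Hf-y)\|_1\le\eta n. \tag{5}$$

**Optimization.** The bracket in (2), computed on the retained graph, is a subgradient $p^j$ of $\Phi'$. Since $\rho B\le1$, it satisfies $|p_v^j|\le w_v:=2+3D'_{vv}$. With step size $h_v=B/(w_v\sqrt J)$,
$$p^j_v(f^j_v-\bar x_v)\le\frac{(f_v^j-\bar x_v)^2-(f_v^{j+1}-\bar x_v)^2}{2h_v}+\frac{h_vw_v^2}2 .$$
Sum over $j$ and $v$ and use convexity. This gives
$$\Phi'(\bar f)\le\Phi'(\bar x)+\frac{B}{\sqrt J}\sum_vw_v\le\Phi'(\bar x)+\eta n .$$
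By (4) and (5), $\Phi'(\bar x)\le(3\eta+o(1))n$. Thus $\Phi'(\bar f)\le5\eta n$. Using (5) again,
$$\|\bar f\|^2\le10Nsn,\qquad \|H\bar f-y\|_1\le6\eta n .$$

**Accuracy.** Since $H$ is symmetric,
$$\langle\bar f,\sigma\rangle=\langle y,\bar z\rangle+\langle H\bar f-y,\bar z\rangle-\langle\bar f,H\bar z-\sigma\rangle\ge\Big(0.9\frac sg-6\eta T-\eta B\Big)n\ge\frac{sn}{2g}.$$
The vector $\bar f/(20Ng)$ therefore has score at least
$$\frac{s}{20Ng^2}-\frac{s}{40Ng^2}=\frac s{40Ng^2}.$$
Clipping to $[-1,1]$ can only raise the score. □

### A.3 Posterior Estimates

In this section and the next, $\lambda\le1.2$, so $\theta^2\le0.6$. For $\beta\ge0$, let $Y_v=\beta\sigma_v+\sqrt\beta\,Z_v$ for $v\in V$, with independent standard Gaussians $Z_v$. Let $W$ consist of $Y$ and all training data except the label edges. Put
$$m^W=\mathbb E[\sigma\mid W],\qquad q(\beta)=\mathbb E(m_v^W)^2 .$$

**Lemma 10.**

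*(a) We have $q(\beta)\le2(\lambda-1)_++2\sqrt\beta+o(1)$. If $\lambda<1$, then also $q(\beta)\le2\beta/(1-\lambda)+o(1)$.*

*(b) If $\omega>0$, $q_0\le\omega\le1$ and $\beta\le12\omega^2$, then $\mathbb E\cosh(c\,m_v^W/\sqrt\omega)\le2$ for large $n$.*

*(c) Let $L$ record, for any fixed subset of the pairs $aw\in S\times V$, conditionally independent edges with probabilities $\frac{d'}n(1+u\sigma_a\sigma_w)$, where $0<d'\le d$ and $0\le u\le\theta$. For large $n$,*
$$\mathbb E\big(\mathbb E[\sigma_v\mid W,L]\big)^2\le q(\beta+6s).$$

*Proof.* **Comparison with the tree.** Reveal, in addition to $W$, all classes at distance at least $\ell$ from $v$. Whp the ball of radius $\ell$ is a tree with at most $\log n$ nodes, and the sum of the revealed classes is at most $n^{2/3}$ in absolute value. The conditional law of the hidden classes is then the tree posterior multiplied by the likelihood of the non-edges. That likelihood varies with the hidden classes by a factor $\exp(O(n^{-1/3}\log n))$. The posterior mean of $\sigma_v$ thus converges in law to its counterpart on $\mathcal T$.

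As $\ell\to\infty$, the tree posterior means form a bounded reverse martingale. Call its limit $m$. By Jensen's inequality, for every continuous convex $\psi$,
$$\mathbb E\psi(m_v^W)\le\mathbb E\psi(m)+o(1).$$
By Bayes' rule, $X=\sigma_o\,\mathrm{artanh}(m)$ satisfies
$$X=\sigma_oY_o+\sum_i\zeta_i,\qquad \zeta_i=\mathrm{artanh}(\theta\xi_i\tanh X_i), \tag{6}$$
where the $X_i$ are independent copies of $X$. Write $\bar q=\mathbb Em^2$.

**(a)** Take two conditionally independent, sign-symmetric observations of a uniform sign, with posterior means $m_1$ and $m_2$. The magnitudes $|m_1|$ and $|m_2|$ are independent. Given them, the signs agree with probability $(1+|m_1m_2|)/2$. The combined mean $m_{12}=(m_1+m_2)/(1+m_1m_2)$ therefore satisfies
$$\mathbb E(1-m_{12}^2)=\mathbb E\frac{(1-m_1^2)(1-m_2^2)}{1-m_1^2m_2^2}\ge\mathbb E(1-m_1^2)\,\mathbb E(1-m_2^2).$$
The subtree of one child gives a posterior mean with second moment $\theta^2\bar q$. The observation $Y_o$ gives one with second moment $\mathbb E\tanh(\beta+\sqrt\beta Z)\le\beta$. Averaging over the number of children,
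$$1-\bar q\ge(1-\beta)e^{-\lambda\bar q}.$$
For $\beta\le1/2$, taking logarithms gives $\bar q+\bar q^2/2\le\lambda\bar q+2\beta$, which implies both bounds. For $\beta>1/2$ both are trivial.

**(b)** Since $(\lambda-1)_+\le1.2q_0$, the proof of (a) gives $\bar q\le9.4\omega$. Using $|\mathrm{artanh}(\theta m)|\le\theta|m|/(1-\theta^2)$, we get
$$\mathbb E\zeta_i^2\le C\theta^2\bar q,\qquad 0\le\mathbb E\zeta_i=\theta\,\mathbb E[m\,\mathrm{artanh}(\theta m)]\le C\theta^2\bar q .$$
Thus $\mathbb EX^2\le C\omega$. Also $|\zeta_i|\le\theta|X_i|$, so Lemma 8 applies to (6) with $v=C\omega$.

The $\zeta_i$ are bounded, so $a\mapsto\mathbb E\cosh(aX)$ is finite and continuous. It equals $1$ at zero. By Lemma 8 it avoids $(3/2,2]$ on $[0,c_0/\sqrt v]$, so it stays at most $3/2$ there. The claim follows from $|m|\le|X|$.

**(c)** Fix one pair $aw$ and condition on all other observations. Let $\chi$ be the conditional covariance of $\sigma_v$ and $\sigma_w$, and let $p$ be the conditional probability of the edge. Observing the pair increases the expected squared posterior mean of $\sigma_v$ by exactly
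$$\frac{(d'u/n)^2\chi^2}{p(1-p)}\le\frac{\lambda\chi^2}{n(1-\theta)(1-2d/n)}\le\frac{5\lambda\chi^2}n .$$
Now replace the pair by a Gaussian observation of $\sigma_w$ of strength $\beta'=6\lambda/n$. By linear estimation, the increase becomes at least $\beta'\chi^2/(1+\beta')\ge5\lambda\chi^2/n$. Replace the pairs one at a time. The strengths of independent Gaussian observations add, and each node gains at most $|S|\beta'\le6s$. □

### A.4 Construction of the Request

**Lemma 11.** *Let $X$ take finitely many values. Given $X$, let $L_u$ contain each element $e$ of a finite set independently with probability $p_e(X,u)\in(0,1)$, continuously differentiable in $u\in[0,\theta]$. Then the laws of $L_0$ and $L_\theta$ have a coupling with*
$$\mathbb E|L_0\setminus L_\theta|\le\int_0^\theta\sum_e\mathbb E\Big(\mathbb E\big[\partial_up_e(X,u)\mid L_u\setminus\{e\}\big]\Big)_-\,du .$$

*Proof.* Let $P_u$ be the law of $L_u$. For $e\notin K$, put
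$$j_e(K)=\mathbb E\big[\partial_up_e\,\mathbf 1\{L_u\setminus\{e\}=K\}\big].$$
The product rule gives
$$\partial_uP_u(K)=\sum_{e\in K}j_e(K\setminus\{e\})-\sum_{e\notin K}j_e(K).$$
Consider the Markov chain that moves from $K$ to $K\cup\{e\}$ at rate $j_e(K)_+/P_u(K)$, and back at rate $j_e(K)_-/P_u(K\cup\{e\})$. The displayed identity says that $P_u$ solves its forward equation. Started from $P_0$, the chain therefore has law $P_u$ at each time $u$. The integral in the statement is its expected number of removals. □

The coupling need not preserve $X$. This is why its cost involves a posterior mean rather than the hidden variable itself.

**Lemma 12.** *Let $\lambda\le1.2$, $\max(q_0,\sqrt s)\le\omega\le1$ and $\kappa\ge C\Lambda\sqrt\omega$. Then*
$$\Gamma_{0,0}(\kappa M)\le Cs/\omega+o(1).$$
*If $\lambda\le1$, then also $\Gamma_{\epsilon,\delta}(\kappa M)\le Ce^\epsilon s/\omega+\delta+o(1)$.*

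*Proof.* We construct a random request. Its average score bounds the minimum in Definition 2.

**Step 1: Choosing the noisy copy.** Let $J_0=\lceil\omega^2/s\rceil$, so that $6sJ_0\le12\omega^2$. Lemma 10(a) gives $q(6sJ_0)\le10\omega$ for large $n$. By pigeonhole, some $\beta\in\{0,6s,\dots,6s(J_0-1)\}$ satisfies
$$q(\beta+6s)-q(\beta)\le10s/\omega .$$
Fix this $\beta$. For every $L$ as in Lemma 10(c), orthogonality of conditional expectations yields
$$\mathbb E\big(\mathbb E[\sigma_v\mid W,L]-m_v^W\big)^2\le10s/\omega . \tag{7}$$
By Lemma 10(b), we can choose $b=C\Lambda\sqrt\omega$ so that
$$\mathbb E\big(|m_v^W|-b\big)_+^2\le s. \tag{8}$$

**Step 2: Coupling the label edges to noise.** Condition on $W$. Apply Lemma 11 with $X=\sigma$ and
$$p_{aw}(u)=\frac dn\,e^{-10b(\theta-u)}(1+u\sigma_a\sigma_w),\qquad aw\in S\times V .$$
The set $L_0$ is independent of $W$. The set $L_\theta$ has the true conditional law of the label edges.

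Let $\tilde m$ be the posterior mean of $\sigma_w$ given $W$ and $L_u\setminus\{aw\}$. The conditional mean of $\partial_up_{aw}$ is
$$\frac dn\,e^{-10b(\theta-u)}\big(10b(1+u\sigma_a\tilde m)+\sigma_a\tilde m\big).$$
Since $10(1-\theta)\ge2$, its negative part is at most $\frac dn(|\tilde m|-2b)_+$. The inequality $(x-b)_+\le x^2/(4b)$ gives
$$(|\tilde m|-2b)_+\le\frac{(\tilde m-m_w^W)^2+(|m_w^W|-b)_+^2}{2b}.$$
Combining this with (7) and (8),
$$\mathbb E|L_0\setminus L_\theta|\le\frac{11sM}{2\omega b}. \tag{9}$$

**Step 3: Using deletions only.** The edges of $L_0\setminus L_\theta$ are missing from the data, and a request cannot insert them. We hide them among the missing edges of other possible datasets.

Let $O$ consist of $L_0$ and all of $W$ except $Y$. Let $\pi(\cdot\mid O,Y)$ be the conditional law of $L_\theta$ under the coupling. Given $O$, draw a *triple* $(Y,L^+,L^-)$ as follows. First draw $Y$ from its conditional law. Then draw, independently,
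$$L^+\sim\pi(\cdot\mid O,Y),\qquad L^-\sim\pi(\cdot\mid O,-Y).$$
The conditional law of $Y$ is sign-symmetric. The law of a triple is therefore invariant under
$$(Y,L^+,L^-)\mapsto(-Y,L^-,L^+). \tag{10}$$

With $R_0=\lceil b^2/s\rceil$, associate to a triple the quantities
$$I=L_0\setminus(L^+\cap L^-),\qquad r=\frac{|I|}{bM},\qquad R=\min(\lfloor1/r\rfloor,R_0).$$
All three are invariant under (10). By (9),
$$b^2\,\mathbb Er\le11s/\omega . \tag{11}$$

Draw one triple and let its $L^+$ be the actual set of label edges. Draw $\sigma$ from its posterior given $(W,L^+)$, independently of everything else. Then $(\sigma,\mathcal D)$ has the law of Section 3.

If $R=0$, request nothing. Otherwise draw $R-1$ further independent triples given $O$, conditioned to have the same value of $R$. Let $I_1,\dots,I_R$ be the sets $I$ of all $R$ triples. Delete label edges so that exactly
$$L_0\setminus(I_1\cup\dots\cup I_R)$$
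remains. This is a subset of $L^+$.

Each $I_i$ has size at most $bM/R$, so the request has at most $|L^+|-|L_0|+bM$ edges. Whp, $|L^+|=\alpha nd+o(n)$ and $|L_0|=\alpha nd\,e^{-10b\theta}+o(n)$. The request thus has at most $12bM\le\kappa M$ edges whp. Scores are bounded, so the exceptional event contributes $o(1)$.

**Step 4: Exact schemes.** Put $m^+=\mathbb E[\sigma\mid W,L^+]$ and $\Delta=m^+-m^W$. By (7), $\mathbb E\|\Delta\|^2\le10sn/\omega$. With $\tau=\sum_v(|m_v^W|-b)_+^2$, inequality (8) gives
$$\|m^W\|^2\le2b^2n+2\tau,\qquad \mathbb E\tau\le sn. \tag{12}$$

Let $f$ be the output of $\mathcal A_{\rm L}$ on the retained data. For an exact scheme, the expected unlearned score is $\mathbb E(2\langle f,m^+\rangle-\|f\|^2)/n$.

On the event $R\ge1$, applying (10) to the first triple preserves the retained data and negates $m^W$. Hence $\mathbb E[\langle f,m^W\rangle\mathbf 1\{R\ge1\}]=0$. The expected score is therefore at most
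$$\frac1n\,\mathbb E\big\|\Delta+m^W\mathbf 1\{R=0\}\big\|^2\le\frac{20s}\omega+4b^2\,\mathbb P(R=0)+4s .$$
Since $\mathbb P(R=0)=\mathbb P(r>1)\le\mathbb Er$, the first claim follows from (11).

**Step 5: Certified schemes.** Condition on everything except $\sigma$ and the coins of the scheme. The conditional score of an output $f$ is $(2\langle f,m^+\rangle-\|f\|^2)/n$. Its positive part lies in $[0,1]$ and is at most $\langle\hat f,m^+\rangle^2/n$, where $\hat f=f/\|f\|$ and $\hat0=0$. Apply Definition 1 to this positive part. The expected unlearned score is at most
$$\frac{2e^\epsilon}n\Big(\mathbb E\langle\hat f,m^W\rangle^2+\mathbb E\|\Delta\|^2\Big)+\delta, \tag{13}$$
where $f$ is again the retrained output.

Let $m^1,\dots,m^R$ be the vectors $m^W$ of the triples. Given $O$ and $R\ge1$, the triples are i.i.d., and the retained data are symmetric in them. We may thus replace $\langle\hat f,m^W\rangle^2$ by its average over the triples. By Gershgorin's theorem for the Gram matrix, this average is at most
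$$\frac1R\max_i\|m^i\|^2+\sum_{i\ne j}|\langle m^i,m^j\rangle| .$$
We have $1/R\le2r+1/R_0$ when $R\ge1$, and $1\le2r$ when $R=0$. By (11) and (12), the first term and the event $R=0$ together contribute at most
$$2b^2n\,(2\,\mathbb Er+1/R_0)+2\,\mathbb E\tau\le Csn/\omega .$$

It remains to bound the cross terms. For $\lambda\le1$, Mossel, Neeman and Sly [18] proved that $\mathbb E[\sigma_v\sigma_w\mid G_V]\to0$ in probability for $v\ne w$. Take two triples that are independent given $O$, with no conditioning on $R$, and let $\varphi$ be the absolute inner product of their vectors $m^W$. By Jensen's inequality,
$$\mathbb E\varphi^2\le\sum_{v,w}\mathbb E\big(\mathbb E[\sigma_v\sigma_w\mid G_V]\big)^2=o(n^2).$$
Let $R$ and $R'$ be the values for these two triples. For each $\varrho\le R_0$, one cross term on the event $R=\varrho$ contributes
$$\mathbb E\,\frac{\mathbb E[\varphi\,\mathbf 1\{R=R'=\varrho\}\mid O]}{\mathbb P(R=\varrho\mid O)}\le\sqrt{\mathbb E\varphi^2}=o(n),$$
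by Cauchy–Schwarz. As $R_0$ does not depend on $n$, all cross terms total $o(n)$. Substituting into (13) proves the second claim. □

### A.5 Proofs of Theorems 5 and 6

**Lower bound.** Let $\kappa'=C\Lambda^2\kappa$. If $\kappa'>1$, the zero prediction suffices.

Otherwise run RLP with $\omega=\max(\sqrt s,\kappa'^2)$. By (1), $1/N\ge\kappa'^2$, so Theorem 4 applies. It gives a score of at least
$$\frac s{40Ng^2}\ge\frac s{40g}\ge\frac{F(\kappa')}{40}.$$
If $\kappa'^2\le q_0$, we may instead take $\omega=\sqrt s$, because $1/N\ge q_0$. When $q_0>0$ this choice has $g=\sqrt s$, and the score is at least $q_0/40$. The better of the two choices scores at least $\Psi(\kappa')/80$.

**Upper bounds for $\kappa>1$.** Delete each same-class label edge independently with probability $2\theta/(1+\theta)$. Whp this takes $M+o(n)$ deletions. The remaining label edges are independent of the classes and of $G_V$.

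The posterior mean of $\sigma$ given the retained data is then zero, so exact schemes score at most $o(1)$. If $\lambda\le1$, the result of [18] quoted above gives $\mathbb E\langle\hat f,\sigma\rangle^2=o(n)$ for the retrained output $f$. Applying Definition 1 to the positive part of the score bounds certified schemes by $\delta+o(1)$.

**Upper bounds for $\kappa\le1$.** Let $\kappa'=\kappa/(C\Lambda)$ and $\omega=\kappa'^2$, with $C$ large enough that $\omega\le1/6$. If $\lambda>1.2$, then $\Psi(\kappa')\ge q_0>1/6$, and the bound is trivial. So assume $\lambda\le1.2$.

Take the empty request. Lemma 10(c) with $\beta=0$, followed by Lemma 10(a), bounds the score of every scheme by
$$q(6s)\le C\Psi(0)+o(1). \tag{14}$$

Suppose first that $\omega<\max(q_0,\sqrt s)$. Then $F(\kappa')\ge F(0)/2$. Either $\omega\le q_0$, or $q_0<\omega<\sqrt s$ and hence $q_0\le4F(\kappa')$. In both cases $\Psi(0)\le C\Psi(\kappa')$, so (14) suffices.

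Suppose next that $\omega\ge\max(q_0,\sqrt s)$, so that Lemma 12 applies. If $\lambda>1$, then $\lambda-1\le1.2\omega$, and so $s/\omega\le4F(\kappa')$. If $\lambda\le1$, combine Lemma 12 with (14) and use $\min(s/\omega,F(0))\le2F(\kappa')$. □

### A.6 Proof of Theorem 7

Choose $t$ with $1/(d\theta)<t<1/\sqrt d$, which is possible because $\lambda>1$. Define $H$ with this $t$. Both $g=1-td\theta$ and $g_1=1-td$ are now negative.

**Counting negative eigenvalues.** Let $\mathcal B$ be the non-backtracking matrix of $G_V$. By [1, Theorem 4], whp all but two of its eigenvalues have modulus at most $\sqrt d+o(1)$. The Ihara–Bass formula states that
$$\det(I-u\mathcal B)=(1-u^2)^{|E(G_V)|-n}\det\big(I-uA+u^2(D-I)\big).$$
The last matrix is the identity at $u=0$. As $u$ increases to $t$, it can gain negative eigenvalues only at zeros of its determinant, and at most as many as the order of the zero. Hence $H$ has at most two negative eigenvalues whp.

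**A quadratic inequality.** Let $z$ be the vector of Lemma 9 for $\phi=\sigma$. The same lemma, with all classes and $\theta$ replaced by $1$, gives a vector $z'$ for $\phi=\mathbf 1$. Put $Z=[z,z']$.

Up to errors that vanish as $n\to\infty$ and then $\ell\to\infty$, the matrix $HZ/\sqrt n$ equals $[\sigma,\mathbf 1]/\sqrt n$, and $Z^\top HZ/n$ equals $\mathrm{diag}(1/g,1/g_1)$. The off-diagonal entries vanish by sign symmetry. So $H$ is negative definite on the span of $Z$.

By the eigenvalue count, $H$ is positive semidefinite on the $H$-orthogonal complement of this span. Equivalently, $H\succeq HZ(Z^\top HZ)^{-1}Z^\top H$. With $K=H+|g_1|\mathbf 1\mathbf 1^\top/n$, it follows that whp
$$x^\top Kx\ge-|g|\,\langle x,\sigma\rangle^2/n-o(n)\quad\text{for all }x\in[-1,1]^V. \tag{15}$$

On the other hand, $z^\top Kz/n$ is close to $1/g<0$. By dominated convergence on $\mathcal T$, this persists after clipping $z$ at a large constant. After rescaling, we obtain $c_3>0$, depending only on $d$ and $\theta$, such that whp the minimum of $x^\top Kx$ over $[-1,1]^V$ is at most $-3c_3n$.

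**Recovering the partition.** Let $x$ be the minimizer for the original graph and $x'$ the minimizer for the retained graph, with a fixed rule for ties. One deletion changes the quadratic form on the cube by at most $7$. Put $c_1=c_3/7$. For every request of at most $c_1n$ edges,
$$x^\top Kx\le-c_3n,\qquad x'^\top Kx'\le-c_3n,$$
where $K$ belongs to the original graph. By (15), both $|\langle x,\sigma\rangle|$ and $|\langle x',\sigma\rangle|$ are at least $c_4n$, for some $c_4\in(0,1]$ depending only on $d$ and $\theta$.

**Recovering its sign.** Given the classes, $x$ is independent of the label edges. Hence $\langle x,y\rangle=s\langle x,\sigma\rangle+o(n)$ whp, where $y$ is computed on the original graph.

Suppose $\langle x,\sigma\rangle$ and $\langle x',\sigma\rangle$ have opposite signs. Then some convex combination $w$ of $x$ and $x'$ is orthogonal to $\sigma$. If $x^\top Kx'\le0$, then $w^\top Kw\le-c_3n/2$, which contradicts (15). So opposite signs imply $x^\top Kx'>0$. Applying this to $-x'$ shows that equal signs imply $x^\top Kx'<0$. Consequently
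$$\chi=-\mathrm{sign}(x^\top Kx')\,\mathrm{sign}\langle x,y\rangle$$
equals $\mathrm{sign}\langle x',\sigma\rangle$ whp, for all permitted requests at once. Here we take $\mathrm{sign}(0)=1$.

**The scheme.** Let $a=c_4\tanh(\epsilon/2)$. The unlearner outputs $a\chi x'$ with probability $e^\epsilon/(1+e^\epsilon)$, and $-a\chi x'$ otherwise. The learner runs the same procedure with the empty request.

The vector $x'$ depends only on the retained graph. For every dataset and request, the unlearned and retrained outputs are therefore supported on the same points $\pm ax'$, with probabilities in ratio at most $e^\epsilon$. Thus the scheme is $(\epsilon,0)$-certified. Whp, for every permitted request, its expected score is at least
$$2ac_4\tanh(\epsilon/2)-a^2=c_4^2\tanh^2(\epsilon/2).$$
This proves the theorem with $c_2=c_4^2$. □
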